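\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\title{How Many Pseudo-Solutions Can a Timing Assumption Leave?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Dynamic panel moment conditions can hold at several isolated values of the production function coefficients. We study how this number depends on the strength of the timing assumption. The production function is linear in $k$ inputs, productivity is autoregressive of order $p\le\infty$, and its innovations may be anticipated by up to $h$ periods. Inputs follow any stationary, purely nondeterministic process without exact dynamic collinearity. The identified set is then a finite union of affine subspaces. The largest possible number of its isolated points is $\binom{k+\bar p}{k}$ whenever $\bar p=\min\{p,\,h+1+h/k\}$ is an integer, and otherwise lies between the values obtained by rounding $\bar p$ down and up. Timing alone therefore bounds the number of isolated solutions, with no limit on the memory of productivity. We determine the maximum for all $h$ and $p$ when there are one or two inputs. With one input and unrestricted $p$ it is $2h+2$, and all $2h+2$ solutions can have white noise innovations.
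\end{abstract}

\section{Introduction}

Much empirical work on production functions deals with endogenous inputs by restricting what firms know when they choose them. Both the proxy variable approach (Olley and Pakes (1996), Ackerberg, Caves, and Frazer (2015)) and the dynamic panel approach (Blundell and Bond (2000)) proceed in this way. Ackerberg, Frazer, Kim, Luo, and Su (AFKLS, 2023) show that the resulting moment conditions can have isolated pseudo-solutions. In their linear models with AR(1) shocks, $k$ flexible inputs can produce $k+1$ solutions. They also show that their pseudo-solution vanishes when the timing assumption is strengthened by one period.

We ask what happens in the other direction. A researcher who suspects that firms see productivity coming will lag the instruments further. One who doubts the AR(1) specification will add lags to the law of motion. These steps are meant to make the estimates more credible. How many pseudo-solutions can they let in? And if the order of the law of motion is left entirely free, does the timing assumption by itself impose any limit?

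It does. Let $h$ be the number of periods by which innovations may be anticipated and $p$ the order of the law of motion. Raising $p$ with $h=0$, or raising $h$ with $p=1$, leaves the maximal number of isolated solutions at $k+1$. When both are raised, the maximum is $\binom{k+p}{k}$ until $p$ reaches
\[
p^*=h+1+\frac hk .
\]
Once $p$ has reached the first integer at or above $p^*$, the maximum never exceeds its binomial value at that integer, even for autoregressions of infinite order. With two inputs and unrestricted order, the maximum is exactly $3,7,15,22$ for $h=0,1,2,3$. The upper bounds use no model of input choice.

Three qualifications apply. First, we work with a linear production function, a linear law of motion, and a stationary population of firms. Second, we count isolated solutions. The identified set may also contain lines or planes, and it is finite exactly when it is bounded. Third, we do not find the exact maximum in every case. When $k\ge3$, $k$ does not divide $h$, and $p>p^*$, we have only upper and lower bounds. For fixed $k$ their ratio tends to one as $h$ grows.

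Our paper is closest to AFKLS. They mention the one-period anticipation model in a footnote but do not count its solutions, and they keep productivity AR(1) throughout. Ackerberg (2016) studies how weaker timing assumptions affect precision, and Ackerberg, Hahn, and Pan (2022) obtain nonparametric identification from timing assumptions. Sentana (2024) develops inference for finite identified sets. Kim, Luo, and Su (2019) and Yang and Kimoto (2026) document spurious solutions for particular choices of instruments. The solutions we count satisfy the conditional moment restriction, so no choice of instruments removes them.

Our analysis also draws on earlier ideas outside this literature. A solution is a special type of scalar component in the sense of Tiao and Tsay (1989), and the cancellation of roots in univariate representations goes back at least to Zellner and Palm (1974). The number $\binom{k+p}{k}$ is familiar as the generic number of eigenvalues of a rectangular matrix pencil (Shapiro and Shapiro (2009)), and our bound for fixed $p$ is a case of the set-pair inequality of Bollob\'as (1965). To our knowledge, the bounds that do not involve $p$, the threshold $p^*$, and the processes that attain the bounds are new.

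Section 2 sets out the problem and states the main theorem. Section 3 considers particular models. Section 4 explains the mechanism and discusses sign restrictions. Proofs are in the Appendix.

\section{The Counting Problem}

We omit the firm index and write
\begin{equation}
y_t=\alpha^0+\beta^{0\prime}x_t+\omega_t+\eta_t,\qquad x_t\in\R^k,\quad k\ge1,
\end{equation}
where $\omega_t$ is productivity and $\eta_t$ is stationary measurement error with finite variance. Let $Y_t$ be the vector $(y_t-\eta_t,x_t')'$ minus its mean, and let $L$ be the lag operator.

\begin{assumption}\label{a:stat}
The information set $I_t$ is generated by the history up to $t$ of a strictly stationary process that includes $x_t$ and $\omega_t$. These have finite variance, $E[Y_t|I_{t-j}]\to0$ in mean square as $j\to\infty$, and $E[\eta_s|I_t]=0$ for all $s,t$.
\end{assumption}

\begin{assumption}\label{a:rank}
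There is no nonzero vector $c(L)$ of absolutely summable one-sided filters with $c(L)'Y_t=0$ almost surely.
\end{assumption}

Assumption \ref{a:stat} permits nonlinear input demands, adjustment costs, and any number of unobserved prices.\footnote{Lagged productivity is in the information set, a variant that AFKLS also mention. A researcher can condition on it when output is measured without error or when a proxy variable first stage recovers $y_t-\eta_t$. Fixed effects are added in Section 3.3.} Assumption \ref{a:rank} is the dynamic version of the absence of perfect collinearity. It allows predetermined inputs.

For an integer $p\ge1$, let $\mathcal A_p$ be the set of real polynomials $a(z)$ of degree at most $p$ with $a(0)=1$. Let $\mathcal A_\infty$ be the set of absolutely summable real power series with $a(0)=1$. Fix an integer $h\ge0$.

\begin{assumption}\label{a:time}
For some $a^0\in\mathcal A_p$, the innovation $\xi_t=a^0(L)\omega_t$ satisfies $E[\xi_t|I_{t-h-1}]=0$.
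\end{assumption}

The usual model has $p=1$ and $h=0$. A positive $h$ lets firms learn about $\xi_t$ up to $h$ periods in advance. It also covers productivity with a moving average component of order $h$. Assumption \ref{a:time} leads to the moment condition
\begin{equation}\label{eq:mom}
E[\,a(L)(y_t-\beta'x_t)\mid I_{t-h-1}]=\text{constant}.
\end{equation}
Let $\B$ be the set of $\beta$ that satisfy \eqref{eq:mom} for some $a\in\mathcal A_p$. It contains $\beta^0$, and its other elements are pseudo-solutions.

A small example shows how new pseudo-solutions arise. Let productivity be AR(2), let the firm see it one period ahead, and let the input adjust gradually:
\begin{equation}\label{eq:ex}
(1-\rho_1L)(1-\rho_2L)\omega_t=\epsilon_{t-1},\qquad
x_t=\lambda x_{t-1}+\theta_0\omega_t+\theta_1\omega_{t+1}+u_t .
\end{equation}
Here $\epsilon_t$ and $u_t$ are independent nondegenerate i.i.d.\ shocks with mean zero and finite variance, and their history generates $I_t$. Suppose that $0<\rho_1<\lambda<\rho_2<1$ and $\theta_0,\theta_1>0$. The correct specification has $p=2$ and $h=1$. For $j=1,2$ put
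\[
b_j=\frac{1-\lambda/\rho_j}{\theta_0+\theta_1\rho_j}.
\]
Direct substitution gives
\[
(1-\rho_{3-j}L)(1-\lambda L)(\omega_t-b_jx_t)
=-b_j\theta_1\epsilon_t+\frac{\lambda}{\rho_j}\epsilon_{t-1}-b_j(u_t-\rho_{3-j}u_{t-1}),
\]
which has mean zero given $I_{t-2}$. For any other $b\ne0$, the transfer function of $\omega_t-bx_t$ has three poles, and a filter of order two cannot remove them. Hence $\B=\{\beta^0+b_1,\ \beta^0,\ \beta^0+b_2\}$. Each pseudo-solution cancels one root of the productivity process and puts the root of the input process in its place.

To state how far this can go, let $N(k,h,p)$ be the supremum of the number of isolated points of $\B$ over all data generating processes (DGPs) satisfying Assumptions \ref{a:stat}--\ref{a:time}. The count includes $\beta^0$ if it is isolated.

\begin{theorem}\label{t:main}
Let $1\le p\le\infty$, $p^*=h+1+h/k$, and $\bar p=\min\{p,p^*\}$.
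\begin{enumerate}
\item[(a)] Under Assumptions \ref{a:stat}--\ref{a:time}, $\B$ is a finite union of affine subspaces of $\R^k$.
\item[(b)] The number of isolated points obeys
\[
\binom{k+\lfloor\bar p\rfloor}{k}\ \le\ N(k,h,p)\ \le\ \min\left\{\binom{k+\lceil\bar p\rceil}{k},\ (k+1)\binom{k+h}{k}\right\}.
\]
In particular, $N(k,h,p)=\binom{k+\bar p}{k}$ if $p\le p^*$ or if $k$ divides $h$.
\item[(c)] If $\bar p$ is not an integer, then $N(k,h,p)\ge\binom{k+\lfloor\bar p\rfloor}{k}+1$. For $k=2$ this holds with equality.
\end{enumerate}
The lower bounds are attained by Gaussian DGPs in which $\B$ is finite, every solution has a stable filter of finite order, and $\B$ lies in any prescribed nonempty open subset of $\R^k$.
\end{theorem}

Table \ref{tab} gives the values when the order of the law of motion is unrestricted.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
 & $h=0$ & $h=1$ & $h=2$ & $h=3$\\
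\hline
One input & 2 & 4 & 6 & 8\\
Two inputs & 3 & 7 & 15 & 22\\
Three inputs & 4 & 11 to 16 & 21 to 35 & 56\\
\hline
\end{tabular}
\caption{The maximal number of isolated solutions, $N(k,h,\infty)$.}\label{tab}
\end{table}

\section{Pseudo-Solutions in Particular Models}

\subsection{One Input}

With $k=1$, Theorem \ref{t:main} gives a dichotomy. Either every $\beta$ solves \eqref{eq:mom}, or there are at most $\min\{p+1,2h+2\}$ solutions. The two cases that AFKLS find, two solutions when the persistence parameters differ and a continuum when they coincide, illustrate the two branches for $h=0$.

When $h>0$, condition \eqref{eq:mom} allows the residual to be serially correlated up to lag $h$. A researcher who believes that $\xi_t$ is a true innovation, merely learned early, could also require the residual to be white noise. This may eliminate pseudo-solutions in a given application. It does not improve the bound.

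\begin{theorem}\label{t:white}
For every $h\ge0$ there is a bivariate Gaussian process $(y_t,x_t)$ satisfying Assumptions \ref{a:stat} and \ref{a:rank}, with $\eta_t=0$ and $I_t$ equal to its own history, that has the following property. For every $p\ge2h+1$, the set $\B$ has exactly $2h+2$ points. At each of them, $y_t-\beta x_t$ is a stable AR$(2h+1)$ process whose innovations are i.i.d.\ and independent of $I_{t-h-1}$.
\end{theorem}

Each of these $2h+2$ values is thus the true coefficient in a complete model with anticipated productivity, and all the models generate the same distribution of the data.

\subsection{Multiple Inputs}

AFKLS find one pseudo-solution for each flexible input with a persistent shock. By Theorem \ref{t:main}, no DGP satisfying our assumptions has more than $k+1$ isolated solutions when $h=0$ or $p=1$. Outside these two cases the worst case is no longer linear in $k$. With AR(2) productivity and instruments lagged one extra period, it is $(k+1)(k+2)/2$. For fixed $h$ and unrestricted $p$, the two sides of part (b) show that it grows at the exact order $k^{h+1}$.

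The extremal DGPs are conventional time series models. When $k$ divides $h$ and $p\ge p^*$, the process constructed in the Appendix is a vector autoregression of order $1+h/k$. For instance, a VAR(2) in output and two inputs can have fifteen solutions at $h=2$.

\subsection{Fixed Effects}

Suppose that firm effects, independent of the process in Assumption \ref{a:stat}, are added to output, to the inputs, and to the information set. The usual response is to difference once more and condition on $I_{t-h-2}$. This leaves the set of solutions unchanged. In the notation of Lemma \ref{l:rev} below, the differenced condition says that $(1-z)a(z)H(z)\ell$ is a polynomial of degree at most $h+1$. The coefficients of $a(z)H(z)\ell$ are then constant from index $h+1$ on. They are square summable, so they are zero from that index on. The converse is immediate. Theorem \ref{t:main} therefore applies as stated.

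\subsection{Predetermined Inputs}

AFKLS show that their pseudo-solution disappears when the input is chosen one period ahead. They leave open whether another might appear elsewhere. Under our assumptions none does, whatever the order of the law of motion. This is in line with the identification results of Ackerberg, Hahn, and Pan (2022).

\begin{proposition}\label{p:pre}
Let Assumptions \ref{a:stat}--\ref{a:time} hold with $h=0$ and any $p\le\infty$. If $x_t$ is $I_{t-1}$-measurable, then $\B=\{\beta^0\}$.
\end{proposition}

\section{Identification}

\subsection{A Representation by Forecast Revisions}

The moment condition depends on the DGP only through the way forecasts are revised. For $\ell\in\R^{k+1}$ define the power series
\[
H(z)\ell=\sum_{j\ge0}z^j\big(E[\ell'Y_j|I_0]-E[\ell'Y_j|I_{-1}]\big).
\]
Its coefficients are square-integrable random variables. In a linear model they can be identified with vectors of impulse responses, one entry for each shock. In general the number of shocks may be infinite.

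\begin{lemma}\label{l:rev}
Under Assumption \ref{a:stat}, the pair $(\beta,a)$ satisfies \eqref{eq:mom} if and only if $a(z)H(z)\ell$, with $\ell=(1,-\beta')'$, is a polynomial of degree at most $h$. Assumption \ref{a:rank} holds if and only if $H(z)c(z)\ne0$ for every nonzero vector $c(z)$ of absolutely summable series.
\end{lemma}

A coefficient vector is thus a solution when enough factors cancel from its impulse responses. Each cancellation is a linear restriction on $\ell$. A determinant limits how many such restrictions there can be. This gives the following description, in which we call any $\ell\ne0$ a solution if $aH\ell$ is a polynomial of degree at most $h$ for some $a\in\mathcal A_p$.

\begin{lemma}\label{l:arr}
Under Assumptions \ref{a:stat}--\ref{a:time} there are subspaces $V_1,\dots,V_M$ of $\R^{k+1}$, not necessarily distinct, and an integer $w\ge1$ such that:
\begin{enumerate}
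\item[(i)] a vector $\ell\ne0$ is a solution if and only if it lies in at least $w$ of the $V_i$;
\item[(ii)] $\sum_i\dim(V_i\cap U)\le(w+h)\dim U$ for every subspace $U$;
\item[(iii)] $M\le w+p$ if $p$ is finite.
\end{enumerate}
\end{lemma}

The order of the law of motion enters only through (iii), and the timing assumption only through (ii). Suppose, for example, that the $V_i$ are $k+p$ hyperplanes in general position and $w=k$. They meet in $\binom{k+p}{k}$ lines. Applied to the whole space, (ii) reads $k(k+p)\le(k+h)(k+1)$, which is $p\le p^*$. The main work in proving Theorem \ref{t:main} is to bound the count for every other arrangement, where neither $M$ nor $w$ is bounded.

\subsection{Sign Restriction}

In their benchmark model, AFKLS select the true coefficient by signing the response of the input to productivity. If the response is positive, the smaller solution is the true one. This rule does not carry over to the present setting. In example \eqref{eq:ex}, the input responds positively to a productivity shock at every horizon, yet $b_1<0<b_2$. Take $\beta^0=0.6$, $(\rho_1,\lambda,\rho_2)=(0.4,0.5,0.8)$, and $(\theta_0,\theta_1)=(1,0.5)$. To two decimals the solutions are
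\[
0.39,\qquad 0.60,\qquad 0.87 .
\]
The truth is in the middle. The related inequality $\operatorname{Cov}(x_t,y_t-\beta x_t)\ge0$ holds at $\beta^0$, so it also holds at the smaller pseudo-solution.

\subsection{Lessons for Practice}

Lagging the instruments and lengthening the law of motion are often treated as separate robustness checks. Our results suggest care in combining them. Starting from $p=1$ and $h=0$, neither raises the worst-case number of isolated solutions, but the two together do. An estimate that moves under the combined check may have moved to a new pseudo-solution, even if the original specification was correct.

Prior bounds on the coefficients cannot be relied on to settle the matter. By the last sentence of Theorem \ref{t:main}, all the solutions may have positive elasticities and decreasing returns. It seems advisable to search for all solutions and to report them together, as in Sentana (2024). Theorem \ref{t:main} says how many isolated ones the population moments can have.

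\section{Conclusion}

In a stationary linear model, a timing assumption bounds the number of isolated solutions of the dynamic panel moment condition even when the memory of productivity is unrestricted. Up to rounding, allowing $h$ periods of anticipation acts like capping the order of the law of motion at $h+1+h/k$. The exact maximum remains open when $k\ge3$, $k$ does not divide $h$, and $p$ exceeds this cap. Whether similar bounds hold for nonlinear laws of motion or nonstationary panels is also open.

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

\subsection*{The representation}

\begin{proof}[Proof of Lemma \ref{l:rev}]
Let $v_t=c(L)'Y_t$ with $c$ absolutely summable. The revision $E[v_j|I_0]-E[v_j|I_{-1}]$ is the coefficient $e_j$ of $z^j$ in $H(z)c(z)$. Revisions made at different dates are orthogonal. By Assumption \ref{a:stat} and dominated convergence, $E[v_t|I_{t-j}]\to0$ in mean square. Stationarity then gives
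\[
E\,v_t^2=\sum_{j\ge0}E\,e_j^2,\qquad E\big[(E[v_t|I_{t-h-1}])^2\big]=\sum_{j>h}E\,e_j^2 .
\]
The first identity proves the second claim. The measurement error drops out of \eqref{eq:mom}, so the second identity with $c=a\ell$ proves the first claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:pre}]
Let $(\beta,a)$ solve \eqref{eq:mom} and let $\ell=(1,-\beta')'$. By Lemma \ref{l:rev}, $aH\ell$ equals its constant term $H(0)\ell$. Since $x_0$ is known at date $-1$, this term does not depend on $\beta$. Hence $H(a\ell-a^0\ell^0)=0$, where $\ell^0=(1,-\beta^{0\prime})'$, and so $a\ell=a^0\ell^0$. The first coordinate gives $a=a^0$, and the others give $\beta=\beta^0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:arr}]
Let $\cR$ be the ring of real polynomials if $p<\infty$, and the ring of absolutely summable real power series if $p=\infty$. Quotients are taken in the field of formal Laurent series. The normalization $a(0)=1$ can be ignored: dividing a nonzero filter by its lowest-order term keeps it in $\cR$ and raises no degree.

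\emph{Step 1: reduction to polynomials.} For nonzero $a\in\cR$ define the subspace
\[
U_a=\{\ell:\ c\,aH\ell\text{ is a polynomial for some scalar polynomial }c\ne0\}.
\]
Every solution lies in some $U_a$, and $U_a=U_{a'}$ if $a/a'$ is a rational function. We call the distinct nonzero $U_a$ blocks. If $p<\infty$ there is just one.

The blocks are linearly independent. If not, take a shortest relation $\ell_0=\ell_1+\dots+\ell_s$ among nonzero vectors from distinct blocks $U_{a_0},\dots,U_{a_s}$. Then $\ell_1,\dots,\ell_s$ are independent. After multiplying each $a_i$ by a polynomial, we may assume that each $b_i=a_iH\ell_i$ is a polynomial. The finitely many coefficients of the $b_i$ span a finite-dimensional space, so we can regard the $b_i$ as vectors of real polynomials. By Lemma \ref{l:rev}, $b_1,\dots,b_s$ are independent over the fraction field of $\cR$. Since $b_0=\sum_{i\ge1}(a_0/a_i)b_i$, Cramer's rule shows that each $a_0/a_i$ is rational. The blocks therefore coincide, a contradiction.

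On each block $U_a$, choose a nonzero polynomial multiple $A$ of $a$ such that $F=AH$, restricted to the block, is a polynomial matrix. By Lemma \ref{l:rev}, $F$ has full column rank over the rational functions. Choose one integer $q$ so large that $\deg F\le q$ on all blocks, $w:=q-h\ge1$, and, if $p<\infty$, $w+p\ge\deg A$.

\emph{Step 2: the best filter.} Let $\ell\ne0$ lie in a block. Suppose that $\tilde a\in\cR$ is nonzero and $\tilde aH\ell=(\tilde a/A)F\ell$ is a polynomial. Then $\tilde a/A=c/g$ for coprime polynomials $c$ and $g$, and $g$ divides every entry of $F\ell$. Writing $1=uc+vg$ with polynomials $u,v$ shows that $A/g=u\tilde a+vA\in\cR$.

The set of $g$ with $A/g\in\cR$ is closed under taking divisors and, by B\'ezout's identity, least common multiples. So it has a largest element $g_\ell$ dividing $F\ell$. The filter $A/g_\ell$ minimizes the degree of $\tilde aH\ell$ and, for finite $p$, also the degree of $\tilde a$. Thus $\ell$ is a solution if and only if
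\begin{equation}\label{eq:two}
\deg F\ell-\deg g_\ell\le h\quad\text{and, if }p<\infty,\quad \deg A-\deg g_\ell\le p .
\end{equation}

\emph{Step 3: the subspaces.} For each block, each monic irreducible real polynomial $\pi$, and each $j\ge1$ with $A/\pi^j\in\cR$, put $\deg\pi$ copies of
\[
V_{\pi,j}=\{\ell\in U_a:\ \pi^j\text{ divides }F\ell\}
\]
on the list. Exactly $\deg g_\ell$ of these contain $\ell$. Next let $W_j=\{\ell\in U_a:\deg F\ell\le q-j\}$ for $j\ge1$. These are nested, and exactly $q-\deg F\ell$ of them contain $\ell$.

If $p=\infty$, add all the $W_j$ to the list and discard all zero subspaces. If $p<\infty$, add only those $W_j$ with $j\le w+p-\deg A$, so that the list has $w+p$ members. In both cases \eqref{eq:two} says that $\ell$ lies in at least $w$ members. This proves (i) and (iii), once the list is shown to be finite.

\emph{Step 4: the dimension bound.} Let $U$ be a subspace of a block, of dimension $u\ge1$. The restriction of $F$ to $U$ has a nonzero $u\times u$ minor $d(z)$. A change of basis in $U$ multiplies $d$ by a nonzero constant. A basis adapted to the nested spaces $V_{\pi,j}\cap U$ shows that $d$ is divisible by $\pi$ to the power $\sum_j\dim(V_{\pi,j}\cap U)$. A basis adapted to the $W_j\cap U$ shows that $\deg d\le qu-\sum_j\dim(W_j\cap U)$. Therefore
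\[
\sum_{\pi,j}\deg\pi\cdot\dim(V_{\pi,j}\cap U)+\sum_j\dim(W_j\cap U)\le qu .
\]
In particular the list is finite. For an arbitrary subspace $U$, apply this to its intersection with each block and add. Because the blocks are independent, the dimensions of these intersections sum to at most $\dim U$. This proves (ii).
\end{proof}

\subsection*{Counting}

A \emph{configuration} consists of a real vector space $Z$ of dimension $k+1\ge1$, a list of subspaces $V_1,\dots,V_M$ called members, and an integer $w$. A \emph{point} is a one-dimensional subspace. It is \emph{isolated} if it lies in at least $w$ members and no larger subspace containing it does. For a subspace $U$, let $n(U)$ be the number of isolated points in $U$, and put
\[
D(U)=\sum_i\dim(V_i\cap U)-(w-1)\dim U .
\]
For real $r$ we write $\binom{k+r}{k}=\prod_{i=1}^k(i+r)/i$.

We use three operations.
\begin{itemize}
\item \emph{Restriction} to $U$ replaces $Z$ by $U$ and each $V_i$ by $V_i\cap U$. Isolated points in $U$ remain isolated, and $D$ is unchanged on subspaces of $U$.
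\item \emph{Deletion} of a member leaves isolated every isolated point outside that member.
\item \emph{Normalization} deletes each member equal to $Z$ and lowers $w$ by one for each. It changes neither $n$, $D$, nor $M-w$. If $k\ge1$ and $w\le0$, then $n(Z)=0$.
\end{itemize}
So for $k\ge1$ we may assume that all members are proper and $w\ge1$. For $k=0$ we have $n(Z)\le1$, which starts every induction below.

\begin{lemma}\label{l:tools}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] If $M\le w+p$ for an integer $p\ge0$, then $n(Z)\le\binom{k+p}{k}$.
\item[(ii)] If $G$ is a hyperplane and $D(Z)-D(G)\le\delta$ with $\delta\ge0$, then $n(Z)-n(G)\le\binom{k+\delta-1}{k}$.
\item[(iii)] Let $\gamma\ge0$ and $\psi>0$. Suppose that $w\ge1$, that $D(Z)\le(k+1)(1+k\gamma)$, and that every member $V$ satisfies $(1+\gamma\codim V)\,n(V)\le\psi\dim V$. Then $n(Z)\le(k+1)\psi$.
\end{enumerate}
\end{lemma}

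\begin{proof}
(i) Normalize and use induction on $k+p$. If $M<w$, there are no isolated points. Otherwise, restriction gives $n(V_1)\le\binom{k-1+p}{k-1}$. Deleting $V_1$ shows that at most $\binom{k+p-1}{k}$ isolated points lie outside $V_1$, and none do if $p=0$. The two bounds add to $\binom{k+p}{k}$.

(ii) The number of members not contained in $G$ is
\[
\sum_i\big(\dim V_i-\dim(V_i\cap G)\big)=w+D(Z)-D(G)-1 .
\]
Delete all the others. If $D(Z)-D(G)\le0$, fewer than $w$ members remain and there is nothing to count. Otherwise apply (i).

(iii) An isolated point is the intersection of the members containing it. There are at least $w$ of these, and their codimensions add to at least $k$. Summing over isolated points,
\[
(w+k\gamma)\,n(Z)\le\sum_i(1+\gamma\codim V_i)\,n(V_i)\le\psi\sum_i\dim V_i .
\]
The last sum equals $D(Z)+(w-1)(k+1)$, which is at most $(k+1)(w+k\gamma)$.
\end{proof}

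\begin{lemma}\label{l:simple}
If $D(U)\le(h+1)\dim U$ for all $U$, then $n(Z)\le(k+1)\binom{k+h}{k}$.
\end{lemma}

\begin{proof}
Normalize and use induction on $k$. A member $V$ of dimension $j+1\le k$ has $n(V)\le(j+1)\binom{j+h}{j}$. Moreover,
\[
\binom{k+h}{k}\Big/\binom{j+h}{j}=\prod_{i=j+1}^k\Big(1+\frac hi\Big)\ge1+(k-j)\frac hk .
\]
Apply Lemma \ref{l:tools}(iii) with $\gamma=h/k$ and $\psi=\binom{k+h}{k}$.
\end{proof}

\begin{lemma}\label{l:sharp}
Let $r\ge1$ be real. If $D(U)\le(r-1)\dim U$ for all $U$ and $D(Z)\le kr+1$, then $n(Z)\le\binom{k+r}{k}$.
\end{lemma}

\begin{proof}
Normalize and use induction on $k$, for all $r$ at once. The hypotheses remain true if $r$ is increased.

\emph{Case 1: $k\ge2$ and some hyperplane $G$ has $D(G)>(k-1)r+1$.} Since $D(G)\le k(r-1)$, we have $r>k+1$. Put $\delta=kr+1-D(G)$, so that $0<\delta<r$. Apply the induction hypothesis to $G$ with parameter $(kr-\delta)/(k-1)>r$, and Lemma \ref{l:tools}(ii) to the remaining points. This gives
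\[
n(Z)\le\phi(\delta):=\binom{k-1+\frac{kr-\delta}{k-1}}{k-1}+\binom{k+\delta-1}{k}.
\]
On $[0,r]$, each term is a product of nonnegative affine functions that are monotone in the same direction. So $\phi$ is convex, and it suffices to check the endpoints. Pascal's identity gives $\phi(r)=\binom{k+r}{k}$.

At $\delta=0$, let $e=r/(k-1)\ge1$. For $1\le i\le k-1$ we have $r-(i-1)e=(k-i)e\ge k-i$, that is, $i+r\ge k+(i-1)e$. Hence
\[
\phi(0)\Big/\binom{k-1+r}{k-1}=\prod_{i=1}^{k-1}\Big(1+\frac{e}{i+r}\Big)
\le\prod_{i=1}^{k-1}\frac{k+ie}{k+(i-1)e}=\frac{k+r}{k},
\]
so $\phi(0)\le\binom{k+r}{k}$.

\emph{Case 2: otherwise.} Define
\[
\psi_j(r)=\frac1{j+1}\binom{j+r}{j}=\prod_{i=1}^j\Big(1+\frac{r-1}{i+1}\Big),\qquad\gamma=\frac{r-1}{k+1}.
\]
Then $(k+1)(1+k\gamma)=kr+1$. By Lemma \ref{l:tools}(iii), it suffices to show that every member $V$ of dimension $j+1\le k$ satisfies
\begin{equation}\label{eq:need}
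\big(1+(k-j)\gamma\big)\,n(V)\le(j+1)\,\psi_k(r).
\end{equation}
Note that $D(V)\le(j+1)(r-1)=jr+1+(r-j-2)$.

Suppose first that $j=0$, $j=k-1$, or $r\le j+2$. Then $n(V)\le(j+1)\psi_j(r)$. This is trivial for $j=0$, and in the other two cases it follows by induction because $D(V)\le jr+1$. Each of the $k-j$ factors of $\psi_k(r)/\psi_j(r)$ is at least $1+\gamma$, which gives \eqref{eq:need}.

There remains the case $1\le j\le k-2$ and $r>j+2$. Put $\nu=r+1$ and $\mu=j+3$, so that $\nu>\mu\ge4$, and let $r'=r+(\nu-\mu)/j$. Then $D(V)\le jr'+1$, so $n(V)\le(j+1)\psi_j(r')$ by induction. Using $e^\theta\le(2+\theta)/(2-\theta)$ for $0\le\theta<2$,
\[
\frac{\psi_j(r')}{\psi_j(r)}=\prod_{i=1}^j\Big(1+\frac{\nu-\mu}{j(i+r)}\Big)\le e^{(\nu-\mu)/\nu}\le1+\frac{2(\nu-\mu)}{\nu+\mu}.
\]
On the other hand, direct multiplication gives
\[
\frac{\psi_{j+2}(r)}{\psi_j(r)}=\Big(1+\frac{2(r-1)}{j+3}\Big)\Big(1+\frac{(\nu-1)(\nu-2)}{(\mu-1)(\mu+2\nu-4)}\Big).
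\]
We have $4(\nu-\mu)(\mu-1)\le(\nu-1)^2$ and
\[
2(\nu+\mu)(\nu-2)-(\nu-1)(\mu+2\nu-4)=\mu(\nu-3)+2(\nu-2)\ge0 .
\]
Together these imply
\[
\frac{2(\nu-\mu)}{\nu+\mu}\le\frac{(\nu-1)(\nu-2)}{(\mu-1)(\mu+2\nu-4)} .
\]
Since $j+3\le k+1$, it follows that $\psi_{j+2}(r)\ge(1+2\gamma)\psi_j(r')$. Each of the $k-j-2$ factors of $\psi_k(r)/\psi_{j+2}(r)$ is at least $1+\gamma$, and \eqref{eq:need} follows.
\end{proof}

\begin{lemma}\label{l:two}
Let $k=2$, let $h$ be odd, and put $P=(3h+1)/2$. If $D(U)\le(h+1)\dim U$ for all $U$, then $n(Z)\le\binom{P+2}{2}+1$.
\end{lemma}

\begin{proof}
We have $P\ge2$ and $D(Z)\le2P+2$. Every two-dimensional subspace $G$ satisfies $n(G)\le\max\{D(G),2\}$. To see this, restrict to $G$, normalize, and apply Lemma \ref{l:tools}(iii) with $\psi=1+\gamma=\max\{D(G)/2,1\}$.

Suppose that some such $G$ has $D(G)\ge P+2$. Then $\delta=2P+2-D(G)$ is an integer between $1$ and $P$, and Lemma \ref{l:tools}(ii) gives $n(Z)\le2P+2-\delta+\binom{\delta+1}{2}$. This is nondecreasing in $\delta$ and equals $\binom{P+2}{2}+1$ at $\delta=P$.

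Otherwise $n(G)\le P+1$ for all such $G$. Normalize, and let $m_1$ and $m_2$ be the numbers of members of dimension one and two. Then
\[
2m_2+m_1\le2P+3w-1,\qquad w\,n(Z)\le(P+1)m_2+m_1 .
\]
\begin{itemize}
\item If $w\ge3$, these give $n(Z)\le(P+1)(P+4)/3\le\binom{P+2}{2}$.
\item If $w=1$, every isolated point is a member, so $n(Z)\le m_1\le2P+2$.
\item If $w=2$ and $m_2\le1$, then $2n(Z)\le3P+4$, so $n(Z)\le2P+2$.
\item If $w=2$ and $2\le m_2\le P+2$, every isolated point is a member or the intersection of two members of dimension two. So $n(Z)\le\binom{m_2}{2}+2P+5-2m_2$. This is convex in $m_2$, with endpoint values $2P+2$ and $\binom{P+2}{2}+1$.
\end{itemize}
Since $2P+2\le\binom{P+2}{2}+1$, the proof is complete.
\end{proof}

\subsection*{The theorems}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Structure and upper bounds.} By Lemma \ref{l:arr}(i), the solutions $\ell$ are the nonzero vectors in the union of the $w$-fold intersections of the $V_i$. Intersecting with the set where the first coordinate is one proves (a). It also shows that each isolated $\beta\in\B$ gives an isolated point of the configuration.

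By Lemma \ref{l:arr}(ii), $D(U)\le(h+1)\dim U$ for all $U$. For finite $p$, Lemmas \ref{l:arr}(iii) and \ref{l:tools}(i) give the bound $\binom{k+p}{k}$. Lemma \ref{l:simple} gives $(k+1)\binom{k+h}{k}$, which equals $\binom{k+p^*}{k}$ when $h=0$. When $h\ge1$, put $r=\lceil p^*\rceil\ge h+2$. Then $D(Z)\le(k+1)(h+1)=kp^*+1\le kr+1$, and Lemma \ref{l:sharp} gives $\binom{k+\lceil p^*\rceil}{k}$. This proves the upper bound in (b). Lemma \ref{l:two} gives the upper bound in (c).

\emph{The construction.} Put $P=\lfloor\bar p\rfloor$, $M=k+P$, and $m=\max\{P-h-1,0\}$. The definition of $p^*$ implies
\begin{equation}\label{eq:room}
(k+1)(m+1)\le M,\qquad\min\{p,h+m+1\}=P .
\end{equation}
The inequality is strict if $\bar p$ is not an integer.

Choose distinct $\rho_1,\dots,\rho_M\in(0,1)$, and let $R=\operatorname{diag}(\rho_j)$ and $\mu_j=\rho_j^{m+1}$. Let $\Phi$ be the $M\times(k+1)$ matrix with rows $(1,\mu_j,\dots,\mu_j^k)$. Let $\mathcal G$ be the span of the columns of $R^{-1}\Phi,\dots,R^{-m}\Phi$, and let $\Pi$ be the orthogonal projection onto $\mathcal G^\perp$. With $\epsilon_t$ i.i.d.\ standard normal in $\R^M$, generating $I_t$, and with $\eta_t=0$, define
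\[
f_t=Rf_{t-1}+\Pi\epsilon_t,\qquad Y_t=\Phi'f_t .
\]
Identifying each revision with its vector of loadings on $\epsilon_0$, we have $H(z)=\Pi(I-zR)^{-1}\Phi$.

The columns of $\Phi,R^{-1}\Phi,\dots,R^{-m}\Phi$ are the vectors $(\rho_j^e)_j$ for the consecutive exponents $-m\le e\le k(m+1)$. By \eqref{eq:room} there are at most $M$ of them, so they are independent (Vandermonde). The space $\mathcal G$ lies in the span of at most $M-1$ consecutive powers. A nonzero vector in that span has at most $M-2$ zero entries, so $\mathcal G$ contains no coordinate vector.

For $\ell\ne0$, let $C$ be the support of $\Phi\ell$, and put
\[
a_\ell(z)=\prod_{j\in C}(1-\rho_jz),\qquad b_\ell=a_\ell H\ell .
\]
The vector polynomial $b_\ell$ has no complex zero. At $z=1/\rho_j$ with $j\in C$, it is a nonzero multiple of the projection of the $j$th coordinate vector. At any other $z$, it is a nonzero multiple of $\Pi v$ for a vector $v\ne0$ with $(I-zR)v=\Phi\ell$. If $\Pi v=0$, write $v=\sum_{i=1}^{s}R^{-i}\Phi c_i$ with $c_s\ne0$. The term $R^{-s}\Phi c_s$ then survives in $(I-zR)v$, and the equation $(I-zR)v=\Phi\ell$ contradicts independence. Taking $z=0$ shows that $H(0)$ is injective, so Assumption \ref{a:rank} holds.

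For large $|z|$,
\[
H(z)\ell=-\sum_{i\ge1}z^{-i}\,\Pi R^{-i}\Phi\ell .
\]
The first $m$ terms vanish. The next does not, because the columns of $R^{-1}\Phi,\dots,R^{-m-1}\Phi$ are independent. Hence $\deg b_\ell=|C|-m-1$.

The entries of $b_\ell$ are coprime. By B\'ezout's identity, $aH\ell=(a/a_\ell)b_\ell$ is therefore a polynomial only if $a/a_\ell$ is one. So $\ell$ is a solution if and only if $|C|\le p$ and $\deg b_\ell\le h$. By \eqref{eq:room} this means $|C|\le P$. Equivalently, the polynomial with coefficient vector $\ell$ vanishes at $k$ of the $M$ numbers $\mu_j$. Up to scale there are exactly $\binom Mk=\binom{k+P}{k}$ such polynomials, and each has a nonzero constant term. Taking any one of them as the truth, Assumption \ref{a:time} holds and $\B$ has $\binom{k+P}{k}$ points.

\emph{One more solution.} Suppose that $\bar p$ is not an integer. Then $p\ge P+1$ and $m=P-h-1$. Let $\ell^*$ be the coefficient vector of $\prod_{j<k}(1-\mu/\mu_j)$, and add $R^{-m-1}\Phi\ell^*$ to the generators of $\mathcal G$. This vector involves one new exponent, $-m-1$, with coefficient one. The inequality in \eqref{eq:room} is now strict. So the new vector and the columns of $\Phi,\dots,R^{-m}\Phi$ are still independent, and $\mathcal G$ still lies in the span of at most $M-1$ consecutive powers.

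The preceding argument therefore applies, with $c_{m+1}$ a multiple of $\ell^*$. The only change is that $\Pi R^{-m-1}\Phi\ell$ now vanishes when $\ell$ is proportional to $\ell^*$. For this vector $|C|=P+1\le p$ and $\deg b_{\ell^*}\le|C|-m-2=h$. Exactly one solution has been added.

In both constructions the filters $a_\ell$ are stable. Replacing $y_t$ by $\varepsilon y_t+\bar\beta'x_t$ with $\varepsilon>0$ replaces $\B$ by $\bar\beta+\varepsilon\B$, which can be placed in any nonempty open set.

Finally, we verify the remark in Section 3.2. Since $\Phi'R^{-i}\Pi=0$ for $1\le i\le m$, we have $Y_{t-i}=\Phi'R^{-i}f_t$ for $0\le i\le m$. If $\bar p=p^*$ is an integer, then $M=(k+1)(m+1)$, and these equations determine $f_t$. So $Y_t$ is a VAR of order $m+1=1+h/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:white}]
For a large constant $K$, put
\[
\sigma(c)=\prod_{i=1}^h\Big(1-\frac{c}{iK}\Big),\qquad Q(c)=8(2-c)+(c^2-1)\sigma(c)^2 .
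\]
When $K$ is large enough, $Q>0$ on $[-1,1]$ and $Q(4)<0$. Also $Q>0$ at $(i+\tfrac12)K$ for $0\le i\le h$, and $Q<0$ at $iK$ for $1\le i\le h$. These sign changes give $2h+2$ distinct roots $c_j>1$, which are all the roots of $Q$. Write $c_j=(\lambda_j+1/\lambda_j)/2$ with $\lambda_j>1$.

With $c=(z+1/z)/2$ and $\tau(z)=\sigma(c)(z-1/z)/2$, define
\[
S(z)=\begin{pmatrix}8(2-c)&\tau(z)\\-\tau(z)&1\end{pmatrix}.
\]
This is a real Laurent polynomial of degree $h+1$ with $S(1/z)'=S(z)$ and $\det S=Q(c)$. It is positive definite on the unit circle. The matrix Fej\'er--Riesz theorem (Hannan (1970), Chapter II) states that any such matrix factors as $S(z)=F(1/z)'F(z)$, where $F$ is a real polynomial matrix of degree at most $h+1$ that is invertible for $|z|\le1$. It follows that $\det F$ is a constant multiple of
\[
d(z)=\prod_{j=1}^{2h+2}(1-z/\lambda_j).
\]
In particular, the coefficient of $z^{h+1}$ in $F$ is nonsingular.

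Let $Y_t=d(L)^{-1}F(L)'\epsilon_t$ with $\epsilon_t$ i.i.d.\ standard normal in $\R^2$. The histories of $Y_t$ and $\epsilon_t$ generate the same information, Assumptions \ref{a:stat} and \ref{a:rank} hold, and $H=F/d$.

Put $\ell_j=(1,\tau(\lambda_j))'$. Since $\tau(\lambda_j)^2=8(c_j-2)$, these vectors are distinct and $S(\lambda_j)\ell_j=0$. Since $F(1/\lambda_j)$ is invertible, $F(\lambda_j)\ell_j=0$. Thus $a_j=d/(1-z/\lambda_j)$ is a stable filter of order $2h+1$, and
\[
b_j:=a_jH\ell_j=\frac{F(z)\ell_j}{1-z/\lambda_j}
\]
is a polynomial of degree $h$. The residual $b_j(L)'\epsilon_t$ is independent of $I_{t-h-1}$. Its autocovariance generating function is
\[
\frac{\ell_j'S(z)\ell_j}{(1-z/\lambda_j)(1-1/(z\lambda_j))}=\frac{8(c_j-c)}{(2/\lambda_j)(c_j-c)}=4\lambda_j .
\]
The residual is therefore Gaussian white noise.

The zeros of $\det F$ are simple, so $\ell_j$ spans the kernel of $F(\lambda_j)$. If $\ell$ is not proportional to any $\ell_j$, then $F\ell$ has degree $h+1$ and no complex zero. Any nonzero polynomial of the form $aH\ell$ is then a polynomial multiple of $F\ell$, and has degree greater than $h$. So there are no other solutions.
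\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Ackerberg, D. (2016), ``Timing Assumptions and Efficiency: Empirical Evidence in a Production Function Context,'' working paper.
\item Ackerberg, D., K. Caves, and G. Frazer (2015), ``Identification Properties of Recent Production Function Estimators,'' \emph{Econometrica}, 83, 2411--2451.
\item Ackerberg, D., G. Frazer, K. Kim, Y. Luo, and Y. Su (2023), ``Under-Identification of Structural Models Based on Timing and Information Set Assumptions,'' arXiv:2303.15170.
\item Ackerberg, D., J. Hahn, and Q. Pan (2022), ``Nonparametric Identification Using Timing and Information Set Assumptions with an Application to Non-Hicks Neutral Productivity Shocks,'' working paper.
\item Blundell, R., and S. Bond (2000), ``GMM Estimation with Persistent Panel Data: An Application to Production Functions,'' \emph{Econometric Reviews}, 19, 321--340.
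\item Bollob\'as, B. (1965), ``On Generalized Graphs,'' \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 16, 447--452.
\item Hannan, E. J. (1970), \emph{Multiple Time Series}, Wiley.
\item Kim, K., Y. Luo, and Y. Su (2019), ``A Robust Approach to Estimating Production Functions: Replication of the ACF Procedure,'' \emph{Journal of Applied Econometrics}, 34, 612--619.
\item Olley, G. S., and A. Pakes (1996), ``The Dynamics of Productivity in the Telecommunications Equipment Industry,'' \emph{Econometrica}, 64, 1263--1297.
\item Sentana, E. (2024), ``Finite Underidentification,'' \emph{Journal of Econometrics}, 240.
\item Shapiro, B., and M. Shapiro (2009), ``On Eigenvalues of Rectangular Matrices,'' \emph{Proceedings of the Steklov Institute of Mathematics}, 267, 248--255.
\item Tiao, G. C., and R. S. Tsay (1989), ``Model Specification in Multivariate Time Series,'' \emph{Journal of the Royal Statistical Society B}, 51, 157--213.
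\item Yang, T., and R. Kimoto (2026), ``Identification Preserving Estimation with Nonparametric/Machine Learning Generated Conditioning Variables,'' arXiv:2611.38545.
\item Zellner, A., and F. Palm (1974), ``Time Series Analysis and Simultaneous Equation Econometric Models,'' \emph{Journal of Econometrics}, 2, 17--54.
\end{list}

\end{document}
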